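# Strong Chvátal–Gomory cuts are hard to separate in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Lodi gave a closed formula that turns a Chvátal–Gomory cut into a *strong* one, of Chvátal rank at most two. We show that deciding whether a given point violates such a cut is NP-complete, even for one knapsack constraint in two variables. The closure of such a knapsack under these cuts can have exponentially many edges. Both results also hold for the strong fractional cuts obtained from the integer multiples of one tableau row. Large coefficients are needed: for polytopes with fixed numbers of variables and constraints, the closure can be computed in pseudo-polynomial time.

*Keywords:* Integer programming; Cutting planes; Computational complexity

## 1. Introduction

A formula for cutting planes leaves its user to choose the multipliers. For *Chvátal–Gomory* (CG) cuts and *split* cuts, finding a violated cut is NP-hard in general [8,5], but takes polynomial time when the number of variables is fixed [11,3]. In the plane, the CG closure, the split closure and the integer hull all have descriptions of polynomial size [4,2,10].

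The subject of this paper is the *strong CG cuts* of Letchford and Lodi [12]. Their closure lies between the first and second CG closures, so one might expect similar behaviour. We show that separation is NP-complete for a single constraint in two variables, and that the closure can have exponentially many edges. Thus, unless P = NP, the procedure of [12] cannot be supplied with an efficient rule for choosing the best multiplier, even for integer programs that are themselves easy to solve.

The cause is an integer parameter $k$ in the formula, which we call the *order* of the cut. To keep coefficients small, Letchford and Lodi suggest rescaling the multipliers so that $k=1$. We find that this restriction restores polynomial-time separation in fixed dimension. It also loses strength, since one triangle can need cuts of exponentially many different orders.

Section 2 recalls the cuts and the related work. Section 3 proves the two lower bounds, and Section 4 gives the upper bounds.

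We write $P=\{x\in\mathbb R^n_+ : Ax\le b\}$, where $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ are encoded in binary. The integer hull of $P$ is $P_I$, and its first two CG closures are $P'$ and $P''$. The fractional part of a real number $r$ is $f(r)=r-\lfloor r\rfloor$. A *knapsack triangle* is a set
$$\{x\in\mathbb R^2_+ : A_1x_1+A_2x_2\le b\},$$
where $A_1,A_2,b$ are positive integers and $\gcd(A_1,A_2)=1$.

## 2. Known results

### 2.1. Strong cuts

Take an inequality $\sum_i a_ix_i\le a_0$ with $f_0:=f(a_0)>0$. Its *order* is the integer $k\ge1$ with $1/(k+1)\le f_0<1/k$. We always write $K=k+1$. Put
$$p_i=\max\left\{0,\left\lceil \frac{k(f(a_i)-f_0)}{1-f_0}\right\rceil\right\},\qquad \alpha_i=K\lfloor a_i\rfloor+p_i,\qquad \gamma=K\lfloor a_0\rfloor. \tag{1}$$

**Proposition 1** (Letchford and Lodi [12]). *The cut $\alpha^Tx\le\gamma$ holds for all non-negative integer solutions of $\sum_i a_ix_i\le a_0$. It dominates the corresponding CG cut and has Chvátal rank at most two.*

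Applying (1) to $\lambda^TAx\le\lambda^Tb$, with $\lambda\ge0$, gives a *strong CG cut*. Let $S(P)$ be the set of points of $P$ that satisfy all these cuts. Then
$$P''\subseteq S(P)\subseteq P'.$$

One may also introduce integer slack variables, apply (1) to any real linear combination of the resulting equations, and then eliminate the slacks. We call the result an *equation cut*. The *strong fractional cuts* of [12] are the equation cuts that come from tableau rows, and we include integer multiples of those rows.

When $\lambda\ge0$, the slacks receive non-negative coefficients in (1). So a point of $P$ that violates a strong CG cut also violates an equation cut of the same order. By a *strong cut* we mean a cut of either kind.

For a knapsack triangle with slack $x_3$, the tableau row in which $x_1$ is basic is
$$x_1+(A_2/A_1)x_2+(1/A_1)x_3=b/A_1. \tag{2}$$
Let $F(P)$ be the set of points of $P$ that satisfy the strong fractional cuts from all integer multiples of (2). Only the residue of the multiple modulo $A_1$ matters, so $F(P)$ is a polygon.

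The rescaling mentioned in the introduction rests on the following fact.

**Proposition 2** (Chvátal [6]; see [12, Proposition 7]). *A point of $P$ that violates a CG cut violates one with $f(\lambda^Tb)\ge\frac12$, and hence violates a strong CG cut of order one.*

Dash and Günlük [7] related strong fractional cuts to their two-step mixed-integer rounding inequalities. Aliev and Letchford [1] studied the choice of the integer multiple for ordinary CG cuts.

### 2.2. The complexity of closures

The hardness proofs of Eisenbrand [8] for CG cuts, and of Caprara and Letchford [5] for split cuts, use an unbounded number of variables. For fixed $n$, CG separation is a mixed-integer program with $n+1$ integer variables, which Lenstra's algorithm [11] solves in polynomial time. More is known.

**Proposition 3** (Bockmayr and Eisenbrand [4]). *For fixed $n$, the closure $P'$, and therefore also $P''$, has a description of polynomial size.*

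**Proposition 4** (Basu et al. [2]; Bhardwaj and Narayanan [3]). *For $n=2$, the split closure has a description of polynomial size. For every fixed $n$, one can separate over it in polynomial time.*

The closest precedent for our Theorem 2 is a family of tetrahedra in [3] whose split closures have exponentially many facets. Those facets arise from tangents to a parabola, while ours approximate tangents to a hyperbola. By Proposition 4, split cuts cannot behave in this way in the plane. We know of no earlier lower bound on the complexity of $S(P)$ in fixed dimension.

We will use two further results.

**Proposition 5** (Manders and Adleman [13]; see [9, problem AN1]). *Given integers $M\ge2$ and $C,L\in\{1,\dots,M\}$, it is NP-complete to decide whether $M$ divides $y^2+C$ for some integer $y$ with $1\le y\le L$.*

**Proposition 6** (see Schrijver [14, Theorem 17.1]). *Suppose that an integral system of linear inequalities in $d$ variables has an integer solution. Let $\Delta$ be the largest absolute subdeterminant of its augmented matrix. Then every integer solution is a convex combination of integer solutions with entries at most $(d+1)\Delta$ in absolute value, plus a solution of the homogeneous system.*

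## 3. Lower bounds in two variables

### 3.1. A family of triangles

It is convenient to restate (1). Define
$$\theta=Kf_0-1\in[0,1/k),\qquad \rho_i=Ka_i-\alpha_i,$$
and let $q_i\in\{0,\dots,k\}$ be the residue of $-\alpha_i$ modulo $K$. Note that $Ka_0=\gamma+1+\theta$.

**Lemma 1.**

(a) *We have $\rho_i\ge\theta q_i/k$, with strict inequality if $q_i>0$.*

(b) *Let $z$ and $q\ge0$ be integers such that $K$ divides $z+q$. If $Ka_i-z>\theta q/k$, then $\alpha_i\ge z$.*

**Proof.** Write an integer $z$ as $Kj+p$ with $0\le p\le k$. If $p=0$, then $\alpha_i\ge z$ exactly when $Ka_i\ge z$. If $p\ge1$, then $\alpha_i\ge z$ exactly when
$$a_i>j+f_0+(p-1)(1-f_0)/k.$$
Since $K(1-f_0)/k=1-\theta/k$, this is equivalent to $Ka_i-z>\theta(K-p)/k$. Both parts follow. □

For integers $3\le N<E$, put $W=N^2E^2$, and let $T(N,E)$ be the triangle defined by $x\ge0$ and
$$Wx_1+(W-N^2E-1)x_2\le 3W^2+NE^2.$$
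Every prime factor of $W$ divides $N^2E$, so the two coefficients are coprime. With $\varepsilon=1/E+1/W$ and $B=3W+1/N$, the row (2) becomes
$$x_1+(1-\varepsilon)x_2+x_3/W=B. \tag{3}$$

We use the integer coordinates $X,Y$ and the scaled slack $s$ given by
$$X=x_1+x_2-3W,\qquad Y=x_2,\qquad s=x_3/W=1/N+\varepsilon Y-X.$$
The integer point $X=Y=0$ is feasible. All our test points will lie in
$$R=\{(X,Y): X\ge0,\ 0\le Y\le E,\ s\ge 1/(2E)\}.$$
On $R$ we have $x_1\ge3W-E\ge2W$, so $R\subseteq T(N,E)$.

Call a triple of integers $(k,t,\ell)$, with $k,t\ge1$, *admissible* if the numbers
$$\tau=K(t/N-\ell)-1,\qquad \sigma=1-Kt/E$$
satisfy
$$0<\tau<1/k,\qquad \sigma>\tau/k. \tag{4}$$
In that case $\tau\ge1/N$, so $k<N$. Also $Kt<E$ and $\ell=\lfloor t/N\rfloor$, so there are finitely many admissible triples. The next two lemmas show that they describe the cuts that will matter.

**Lemma 2.** *If $(k,t,\ell)$ is admissible, then*
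$$K(tX-\ell)\le Y \tag{5}$$
*is a strong CG cut of order $k$ for $T(N,E)$. It is also the strong fractional cut from $t$ times the row* (3).

**Proof.** Multiply (3) by $t$. The right-hand side becomes $3Wt+\ell+(1+\tau)/K$. By (4), the order is $k$, with $\theta=\tau$ and $\gamma=K(3Wt+\ell)$.

Clearly $\alpha_1=Kt$. Since $t/W\le1/N\le f_0$, we have $\alpha_3=0$, so the two kinds of cut coincide.

The number $\sigma-\tau/k$ is a positive multiple of $1/(ENk)$. It is therefore at least $1/(EN^2)=E/W$, which exceeds $Kt/W$. Hence
$$Kt(1-\varepsilon)-(Kt-1)=\sigma-Kt/W>\theta/k.$$
Lemma 1(b) gives $\alpha_2\ge Kt-1$, and equality holds because $t(1-\varepsilon)<t$. The cut is thus $Ktx_1+(Kt-1)x_2\le K(3Wt+\ell)$, which is (5). □

**Lemma 3.** *Suppose that a point of $R$ violates a strong cut of order $k$ for $T(N,E)$. Then it violates an inequality $uX-QY\le v$, where $u,Q\ge1$ and $v\ge0$ are integers with*
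$$u\le QE,\qquad \tau:=u/N-v-1<1.$$
*If $Q=1$ and $\tau>0$, this inequality is* (5) *for an admissible triple $(k,t,\ell)$.*

**Proof.** We may assume that the cut is an equation cut, obtained from a real multiple of (3). On the plane (3),
$$\sum_{i=1}^3\rho_ix_i-1-\theta=\gamma-\sum_{i=1}^3\alpha_ix_i=v-uX+QY, \tag{6}$$
where
$$u=\alpha_1-W\alpha_3,\qquad Q=\alpha_1-\alpha_2-(N^2E+1)\alpha_3,\qquad v=\gamma-3W\alpha_1-NE^2\alpha_3. \tag{7}$$
Express both ends of (6) in $Y$ and $s$, using $x_1=B-(1-\varepsilon)Y-s$. Comparing coefficients gives
$$u=W\rho_3-\rho_1,\qquad Q-u\varepsilon=\rho_2-(1-\varepsilon)\rho_1,\qquad \tau=\theta-B\rho_1. \tag{8}$$

All the $\rho_i$ are non-negative, and $\sum_i\rho_ix_i<2$ at the given point. By the definition of $R$,
$$\rho_1<1/W,\qquad \rho_3<4E/W\le1/N^2. \tag{9}$$
By (8), the integer $u$ exceeds $-1$. Likewise $Q-u\varepsilon$, which is a multiple of $1/W$, exceeds $-1/W$. So $u\ge0$ and $Q\ge u\varepsilon\ge u/E$.

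Validity at $X=Y=0$ gives $v\ge0$. Since the cut is violated, $u\ge1$, and so $Q\ge1$. Moreover $\tau\le\theta<1/k\le1$.

Now suppose that $Q=1$ and $\tau>0$. Then $\theta\ge\tau\ge1/N$, so $k<N$ and $\theta/k>1/N^2$. By (9) and Lemma 1(a), $q_1=q_3=0$. Thus $K$ divides $\alpha_1$, $\alpha_3$ and $\gamma$. By (7), $K$ divides $u$ and $v$, and $q_2=1$. Lemma 1(a) and (8) now give
$$1-\frac uE\ \ge\ \rho_2-\rho_1\ >\ \frac\theta k-\rho_1\ =\ \frac\tau k+\rho_1\Big(\frac Bk-1\Big)\ \ge\ \frac\tau k .$$
Hence $(k,u/K,v/K)$ is admissible. □

### 3.2. Hardness of separation

Close to the point $X=Y=0$, separation becomes a question about divisors.

**Lemma 4.** *Let $g$ be an integer with $N<g\le E$, and put $\omega=E/N-1$. Let $x^*$ be the point with $X=1/(3E)$ and $Y=(g-1)/(3E)$. Then $x^*$ violates a strong cut for $T(N,E)$ if and only if there are positive integers $t,u$ with*
$$t\mid u,\qquad u\ge g,\qquad u-t<N,\qquad u+\omega t<E. \tag{10}$$
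*Each solution yields the violated cut $uX\le Y$, which is both a strong CG cut and a strong fractional cut from* (3). *Every violated strong cut has order $u/t-1$ for some solution.*

**Proof.** Take a triple $(k,t,0)$ with $u=Kt>N$, so that $\tau=u/N-1>0$. The condition $\tau<1/k$ says that $kt<N$, that is, $u-t<N$. The condition $\sigma>\tau/k$ says that $t/N+kt/E<1$, that is, $u+\omega t<E$.

In (10) we cannot have $t=u$, since then $u+\omega t=uE/N>E$. So the solutions of (10) correspond exactly to the admissible triples $(k,t,0)$ with $Kt\ge g$. By Lemma 2, each gives the stated cut, and $x^*$ violates it.

Conversely, suppose that $x^*$ violates a strong cut. Since $x^*\in R$, Lemma 3 applies. If $v\ge1$, then $u<N(v+2)\le3Nv$, so $uX<v$ and there is no violation. Hence $v=0$, and
$$QN\le Q(g-1)<u<2N.$$
This forces $Q=1$, $u\ge g$ and $\tau>0$. Lemma 3 then supplies the required triple. □

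**Example 1.** Let $g\ge5$ be odd, and take $N=g-1$ and $E=g+1$. Then (10) says that $u=g$ and that $t$ is a divisor of $g$ with $1<t<g$. So $x^*$ can be cut off exactly when $g$ is composite, and the order of any violated cut reveals a factor of $g$.

For $g=9$, the constraint is $6400x_1+5759x_2\le122880800$. The multiplier $3/6400$ gives the cut $9x_1+8x_2\le172800$, of order two. It defines a facet of $P_I$, being tight at $(X,Y)=(0,0)$ and $(1,9)$. The cuts of order one, even taken together, do not imply it.

Allowing $u$ to range over an interval takes us from factoring to NP-hardness.

**Theorem 1.** *Let the input $P$ be a knapsack triangle.*

(a) *Given a rational point $x^*\in P$, it is NP-complete to decide whether $x^*\notin S(P)$.*

(b) *Given $c\in\mathbb Z^2_+$, it is NP-hard to decide whether the maxima of $c^Tx$ over $S(P)$ and over $P_I$ agree. This remains true under the promise that, if they agree, a single cut closes the integrality gap.*

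*Both statements also hold with $F(P)$ in place of $S(P)$.*

**Proof.** Membership in NP follows from Theorem 3 below for $S(P)$. For $F(P)$, the multiple of (2), reduced modulo $A_1$, is a certificate.

Let $M,C,L$ be as in Proposition 5. The reduction rests on the identity
$$(Z+y)\cdot\frac{Z^2-Zy+y^2+C}{M}=\frac{Z^3+CZ+y^3+Cy}{M}. \tag{11}$$
When $M$ divides $Z$, the second factor on the left is an integer exactly when $M$ divides $y^2+C$. When $Z$ is large, the right-hand side varies very little with $y$.

*The instance.* Define the integers
$$Z=1000M^9,\qquad \Delta=2M^2,\qquad t_0=\frac{Z^2}M,\qquad t_1=\frac{Z^2-ZL}M,\qquad u_0=\frac{Z^3+CZ}M,$$
and put $g=u_0+1$ and $N=u_0+\Delta-t_1$. We have
$$1\le t_0-t_1\le Z,\qquad 0<u_0-Zt_0\le Z,\qquad Zt_0/2\le N-t_0\le Zt_0 .$$
Let $E$ be the least integer for which $\omega=E/N-1$ satisfies $\omega(N-t_0)>t_1$. By minimality, $\omega(N-t_0)\le t_1+1$. Since $E-\omega t_0=N+\omega(N-t_0)$, it follows that
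$$\frac1{2Z}\le\omega\le\frac2Z,\qquad u_0+\Delta<E-\omega t_0\le u_0+\Delta+1. \tag{12}$$
In particular, $N<g\le E-3$ and $E\le2N$. All these numbers can be computed in polynomial time. We claim that (10) is solvable exactly when the given instance has a solution $y$.

*From $y$ to a solution of* (10). Suppose that $1\le y\le L$ and $M\mid y^2+C$. Let $t$ be the second factor on the left of (11), and let $u=(Z+y)t$. Then $t$ and $u$ are integers with
$$t_1<t\le t_0,\qquad g\le u\le u_0+\Delta .$$
Hence $u-t<N$, and (12) gives $u+\omega t<E$.

*From a solution of* (10) *to $y$.* Suppose that $t,u$ satisfy (10). Then
$$t>u-N>t_1-\Delta\ge t_0-2Z. \tag{13}$$
By (12), we also have $(u-g)+\omega(t-t_0)<\Delta$. Together with $u\ge g$, (13) and the bounds on $\omega$, this yields
$$|t-t_0|\le2Z\Delta,\qquad 1\le u-u_0\le\Delta+4\le2\Delta .$$
Define the integer $y=u/t-Z$. Since $t\ge3t_0/4$,
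$$|y|=\frac{|u-Zt|}{t}\le\frac{Z+2\Delta+2Z^2\Delta}{3t_0/4}\le4M\Delta=8M^3 .$$

The number $Z+y$ divides $u$. It also divides $Z^3+CZ+y^3+Cy=Mu_0+y^3+Cy$. So it divides
$$M(u-u_0)-y^3-Cy .$$
This integer has absolute value at most $4M^3+512M^9+8M^4<Z+y$, so it is zero. It follows that $y\ge1$, because $u>u_0$. It also follows that $u$ equals the right-hand side of (11), whence
$$Mt=Z^2-Zy+y^2+C .$$
Thus $M\mid y^2+C$. If $y\ge L+1$, then
$$Mt\le Mt_1-Z+64M^6+M<M(t_1-\Delta),$$
contrary to (13). This proves the claim, and Lemma 4 with $P=T(N,E)$ gives (a).

*Optimization.* Take $c=(g,g-1)$, so that $c^Tx$ equals $gX-Y$ up to a constant. We have
$$(1-1/N)/\varepsilon\ \ge\ (1-1/N)(E-1/N^2)\ \ge\ E-3\ \ge\ g. \tag{14}$$
Every point of $P$ with $X\ge1$ therefore satisfies $Y\ge(X-1/N)/\varepsilon\ge gX$. Points with $X\le0$ satisfy $Y\ge gX$ trivially. So the maximum of $gX-Y$ over $P_I$ is zero.

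If (10) is solvable, the cut $uX\le Y$ and the bound $Y\ge0$ imply $gX-Y\le0$. Otherwise $x^*$ satisfies every strong cut and has a positive objective value. This proves (b). □

By (14) we have $g\varepsilon<1$, so (3) is the optimal tableau row in part (b). It is therefore NP-hard to decide whether some multiple of the optimal row gives a strong fractional cut that closes the gap, even with two non-basic variables.

### 3.3. Exponentially many edges

The second lower bound needs no complexity assumption.

**Theorem 2.** *For every integer $\kappa\ge1$ there is a knapsack triangle $P$, with data at most $4(\kappa+1)^{60}$, such that:*

(a) *for each $j=1,\dots,\kappa$, some point of $P$ violates a strong CG cut of order $j$ but no strong cut of any other order;*

(b) *each of $S(P)$ and $F(P)$ has at least $\kappa$ edges.*

**Proof.** Take $N=(\kappa+1)^5$, $E=N^2$ and $P=T(N,E)$. Introduce affine coordinates $(\xi,h)$ by
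$$X=1/N+\xi/E,\qquad Y=\xi+1+h,$$
and let $\Omega$ be the box $0\le\xi\le\kappa$, $0\le h\le1$. On $\Omega$ we have $s\ge(Y-\xi)/E\ge1/E$, so $\Omega\subseteq R$.

The inequality of Lemma 3 now reads
$$1+\tau+(u/E)\xi\le Q(\xi+1+h).$$
Since $u/E\le Q$ and $\tau<1$, it holds throughout $\Omega$ unless $Q=1$ and $\tau>0$. So a point of $\Omega$ that violates a strong cut of order $k$ violates (5) for an admissible triple of that order. In the new coordinates, (5) is
$$h\ge\tau-\sigma\xi .$$
Let $\psi(\xi)$ be the maximum of $\tau-\sigma\xi$ over all admissible triples. By Lemma 2, both $S(P)$ and $F(P)$ coincide within $\Omega$ with the set $\{h\ge\psi(\xi)\}$.

Fix $j\in\{1,\dots,\kappa\}$ and consider the point $(\xi,h)=(j/2,h_j)$, where
$$h_j=\frac1{2j}\Big(1-\frac1{(j+1)^2}\Big)>0 .$$
By (4), every admissible triple of order $k$ satisfies
$$\tau-\frac{\sigma j}2\ \le\ \max\Big\{0,\ \frac1k-\frac j{2k^2}\Big\}=\max\Big\{0,\ \frac1{2j}\Big(1-\frac{(k-j)^2}{k^2}\Big)\Big\}.$$
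If $k\ne j$, then $|k-j|/k\ge1/(j+1)$, so this is at most $h_j$. The point therefore satisfies every strong cut whose order is not $j$.

Next we construct a violated cut of order $k=j$. Put $r=\lceil N/j\rceil-1$ and $t=\ell N+r$, where $\ell\ge0$ is to be chosen. Whatever the value of $\ell$,
$$0<1/j-K/N\le\tau=Kr/N-1<1/j .$$
For $\ell=0$ we have $\sigma=1-(1+\tau)/N>1-2/N\ge\tau/j$. The last step is an equality when $j=1$, and it follows from $\tau/j<1/4$ when $j\ge2$.

Each unit increase in $\ell$ lowers $\sigma$ by $K/N$. Choose the largest $\ell$ for which $\sigma>\tau/j$. The triple is then admissible, and $\sigma\le\tau/j+K/N$. Since $N>jK^4$,
$$\tau-\frac{\sigma j}2\ \ge\ \frac\tau2-\frac{jK}{2N}\ \ge\ \frac1{2j}-\frac{K^2}{2N}\ >\ h_j .$$
This proves (a).

Finally, $S(P)$ is a polygon by Theorem 3 below. Since $h_j<\psi(j/2)<1$, the point $(j/2,\psi(j/2))$ is interior to $\Omega$. So some admissible triple that attains the maximum $\psi(j/2)$ defines an edge of both closures. Every triple that attains this maximum has order $j$. Different values of $j$ therefore give different edges, which proves (b). □

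## 4. Upper bounds

The order of a cut is unbounded as $f_0$ tends to zero, so it is not obvious that finitely many strong CG cuts suffice. We now show that they do when $P$ is bounded. The proof uses only Lemma 1 from Section 3.

**Theorem 3.** *Let $P$ be a non-empty polytope whose data are at most $U\ge2$ in absolute value. Every point of $P\setminus S(P)$ violates a strong CG cut with multipliers in $[0,1)^m$ and order at most $(mnU)^{O(n^2)}$. Consequently:*

(a) *$S(P)$ is a polytope;*

(b) *deciding whether a rational point of $P$ lies outside $S(P)$ is in NP;*

(c) *for fixed $m$ and $n$, a description of $S(P)$ can be computed in time polynomial in $U$.*

**Proof.** The cut for $\lambda$ is the cut for $f(\lambda)$ plus a non-negative combination of the rows of $Ax\le b$, and the two cuts have the same order. So multipliers can always be reduced to $[0,1)^m$.

Let $x^*\in P$ violate the cut $\alpha^Tx\le\gamma$ of order $k$, with $\lambda\in[0,1)^m$. Put $D=(nU)^n$. For each vertex $y$ of $P$ there is a positive integer $d_y\le D$ such that $d_yy$ is integral with entries at most $D$. We may assume that $k>D$.

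Define $w=(\alpha+q)/K$ and $w_0=\gamma/K$. These are integral, with entries at most $mU+1$ in absolute value. Every vertex $y$ satisfies
$$(\alpha+\rho)^Ty\le\gamma+1+\theta .$$
Since $\theta<1/D$, this gives $\alpha^Ty\le\gamma+1$. If equality holds, then $\rho^Ty\le\theta$. Lemma 1(a) then gives $q^Ty<k$, that is, $w^Ty<w_0+1$.

Keep $w$ and $w_0$ fixed. We have shown that $(\alpha,K)$ solves the following system in the integer unknowns $(\alpha',K')$:
$$\begin{aligned}
&K'\ge2,\qquad \alpha'\le K'w,\\
&\alpha'^Ty\le K'w_0+1 &&\text{for the vertices with } w^Ty<w_0+1,\\
&\alpha'^Ty\le K'w_0+1-1/d_y &&\text{for the other vertices.}
\end{aligned}$$
After clearing denominators, its subdeterminants are at most $(mnU)^{O(n^2)}$ in absolute value.

The linear function $\alpha'^Tx^*-K'w_0$ is positive at $(\alpha,K)$. It is non-positive on solutions of the homogeneous system, because $x^*$ is a convex combination of vertices. By Proposition 6, it is positive at some integer solution $(\alpha',K')$ with $K'\le(mnU)^{O(n^2)}$.

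It remains to turn this solution into a strong CG cut. Put $k'=K'-1$, $\gamma'=K'w_0$ and $q'=K'w-\alpha'\ge0$. At every vertex, either $\alpha'^Ty<\gamma'+1$, or equality holds and $q'^Ty<k'$. So for a sufficiently small $\eta\in(0,1/k'^2)$,
$$(\alpha'+\eta q')^Tx<\gamma'+1+\eta k'\qquad\text{for all }x\in P.$$
This remains true after a small increase in all coefficients on the left. Linear programming duality then gives $\lambda'\ge0$ with
$$K'A^T\lambda'>\alpha'+\eta q'\ \text{ componentwise},\qquad \theta':=K'\lambda'^Tb-\gamma'-1\le\eta k'<1/k'.$$

If $\theta'\ge0$, the strong CG cut for $\lambda'$ has order $k'$ and right-hand side $\gamma'$. By Lemma 1(b), its coefficients are at least those of $\alpha'$, so $x^*$ violates it. If $\theta'<0$, then $x^*$ violates the CG cut for $K'\lambda'$, and Proposition 2 gives a violated strong CG cut of order one. This proves the bound on the order.

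A cut is determined by $k$, the $p_i$ and the numbers $\lfloor a_0\rfloor,\dots,\lfloor a_n\rfloor$. All of these are now bounded and have polynomial encoding length. Whether given values arise from some $\lambda\in[0,1)^m$ is a question about a system of weak and strict linear inequalities, and can be decided in polynomial time. This gives (a) and (b). For fixed $m$ and $n$, the number of possible values is polynomial in $U$, which gives (c). □

For knapsack triangles with data at most $U$, Theorems 2 and 3 show that the largest possible number of edges of $S(P)$ is $U^{\Theta(1)}$. The same holds for the largest order that is needed. Theorem 3 also shows that Theorem 1 cannot be improved to strong NP-hardness, unless P = NP.

Finally, the difficulty disappears when the order is kept small.

**Proposition 7.** *For fixed $n$, the strong CG cuts of order at most $\kappa$ can be separated, at a rational point $x^*\in P$, in time polynomial in $\kappa$ and the input size.*

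**Proof.** Enumerate $k\le\kappa$ and $p\in\{0,\dots,k\}^n$. For each choice, the conditions that $\lambda\in[0,1]^m$ produces these values and that the cut is violated are linear in $\lambda$ and in the $n+1$ integer variables $\lfloor a_0\rfloor,\dots,\lfloor a_n\rfloor$. The strict inequalities are handled by maximizing a common slack. Each resulting mixed-integer program is solved in polynomial time by Lenstra's algorithm [11]. □

In particular, the cuts of order one, which are those used in the experiments of [12], can be separated efficiently in fixed dimension. By Theorem 2, restricting to them can lose exponentially many edges of the closure.
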